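# Globally Stabilizing Function-Space GAN Training on the Torus with Loss-Scaled Brownian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Brownian noise can globally stabilize the two-parameter Dirac-GAN, but the known controller is centred at the equilibrium that training is supposed to find. We treat the function-space dynamics that the Dirac-GAN is meant to illustrate: continuous time, population objectives, nonparametric players, and smooth densities on a torus of any dimension. Without control, these dynamics can lose smoothness in finite time for every data density. We add to each generated sample a Stratonovich noise whose variance is four times that sample's generator loss. For a linear (Wasserstein-type) discriminator objective and a class of generator losses that includes the non-saturating loss, the generated density then converges exponentially to any positive data density. This holds from every smooth initialization and at every ratio of learning rates. With the exponential generator loss it converges to every smooth data density, whatever its support. With the logistic discriminator and positive data it converges exponentially to a biased limit. At our gain the Itô correction cancels the drift of each sample. The law of the samples converges, while the samples keep moving.

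## 1 Introduction

**Table 1.** Convergence guarantees for GAN training.

| Work | Model | Discriminator | Guarantee |
|---|---|---|---|
| Mescheder et al. (2018) | Parametric | Trained simultaneously | Local |
| Xu et al. (2020) | Function space | Trained simultaneously | Local |
| Luo et al. (2023) | Dirac-GAN, known equilibrium | Trained simultaneously | Global |
| Huang & Zhang (2023) | Function space, positive data | Optimal at every instant | Global |
| **This paper** | Function space, smooth data on a torus | Trained simultaneously, at any rate | Global, in law |

A generative adversarial network (GAN) trains a generator against a discriminator in order to reproduce a data density $p$ (Goodfellow et al., 2014). The classical convergence argument assumes that the discriminator is always optimal. When both players learn at once, the discriminator lags, the generator overshoots, and training oscillates.

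Xu et al. (2020) wrote simultaneous training as a dynamical system on functions. Luo et al. (2023) proposed to stabilize it with multiplicative noise, their Brownian motion controller (BMC). They proved global exponential stability for the Dirac-GAN, using noise proportional to the displacement from the equilibrium. For general GANs that displacement is unknown, and their evidence is experimental. This leaves open whether a noise controller that knows nothing about $p$ can make the function-space dynamics converge to $p$ from any initialization.

We construct such a controller. It shakes each generated sample with an amplitude set by the discriminator's verdict on that sample, and it has no parameter to tune. For smooth data and initializations on the torus we prove the following.

1. Uncontrolled training can blow up in finite time, even with linear feedback on the discriminator (Proposition 3.1).
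2. With the controller, a linear discriminator objective and a generator loss satisfying Assumption 4.1, there is a unique global smooth solution. If $p>0$, the generated density converges to $p$ exponentially (Theorems 5.1 and 5.2).
3. For the exponential generator loss, positivity is unnecessary. The data may have separated modes that the initial generator misses entirely, and the convergence bound depends on $p$ only through $\max p$ (Theorem 5.3).
4. For the logistic discriminator and $p>0$, training converges globally and exponentially to a unique equilibrium, which is biased in general (Theorem 6.1).

To our knowledge, these are the first global convergence theorems for a noise-controlled GAN in function space. None requires a separation of time scales.

## 2 Related Work

**Regularization and Control.** Gradient penalties (Mescheder et al., 2018), closed-loop control (Xu et al., 2020) and velocity feedback (Luo et al., 2026) come with local guarantees. The BMC belongs to the theory of stabilization by Itô noise around a known point (Mao, 1994).

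**Dynamics on Probability Measures.** Huang & Zhang (2023) prove that the Jensen–Shannon gradient flow converges to the data, which corresponds to an optimal discriminator. For the related mean-field Langevin descent-ascent, global convergence holds with separated time scales (Lu, 2023). With a single time scale that flow is locally stable (Seo et al., 2026; Wang & Chizat, 2026), but it can oscillate forever (Mourrat & Pillaud-Vivien, 2026).

**State-Dependent Noise.** Wojtowytsch (2024) studies minimization with noise variance proportional to the loss. Engquist et al. (2024) sample a known density using a driftless diffusion with variance proportional to $1/p$. Our equilibrium is their sampler, with the variance learned adversarially.

**Chemotaxis with Local Sensing.** Equations of the form $\partial_t\rho=\Delta(a\rho)$, with $a$ determined by a chemical signal, supply two of our tools. One is the use of $H^{-1}$ Lyapunov functionals (Desvillettes et al., 2022; Laurençot, 2023a). The other is passing to a potential of the density, or to the time integral of $a\rho$ (Fujie & Jiang, 2020; Laurençot, 2023b). In those works the signal diffuses. Our discriminator does not, and it is driven by an inhomogeneous density that may vanish. We also use the cross-term method of hypocoercivity (Villani, 2009) and Riesz's rising sun lemma.

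## 3 GANs' Training as a Dynamical System in Function Space

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\rho(t)$ be the density of a generated sample $G_t$. The discriminator $D$ maximizes $\mathbb E_p h_1(D)+\mathbb E_\rho h_2(D)$, and the generator minimizes $\mathbb E_\rho\,\ell(D)$. With a uniform latent variable and a ratio $\eta>0$ of learning rates, the dynamics in Eq. (2) of Luo et al. (2023) are

$$
\partial_tD=\eta\big(p\,h_1'(D)+\rho\,h_2'(D)\big),\qquad \dot G_t=-\nabla[\ell(D)](t,G_t). \tag{1}
$$

The second equation gives $\partial_t\rho=\nabla\cdot(\rho\nabla\ell(D))$. Throughout, $p$ and $\rho_0$ are smooth nonnegative probability densities, and $D_0$ is smooth.

Unlike the Dirac-GAN, this system can do worse than oscillate. Closed-loop control, which adds a term $-\mu D$ to the first equation, does not prevent the failure.

**Proposition 3.1.** (Proof in Appendix A) *Let $h_1,h_2,\ell$ be smooth, with $h_1'(0)>0$, $h_2'(0)<0$ and $\ell'(0)<0$. For every $p$, $\eta>0$, $\mu\ge0$ and $T>0$, there is a $\rho_0$ such that (1), with feedback $-\mu D$ and $D_0=0$, has no smooth solution $(\rho,D)$ on $[0,T]$.*

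The density $\rho_0$ in the proof vanishes at a mode of $p$. All the theorems below allow such initializations.

## 4 A Loss-Scaled Brownian Motion Controller

### 4.1 Preliminary

Integrals without limits are over $\mathbb T^d$. For $f$ of mean zero, put $\|f\|_{-1}=\|\nabla\Delta^{-1}f\|_2$. Then $2\pi\|f\|_{-1}\le\|f\|_2$, and $\|\rho-p\|_{-1}$ bounds the 1-Wasserstein distance between $\rho$ and $p$.

The Green function $\mathcal G$, defined by $-\Delta\mathcal G=\delta_0-1$, is bounded below and belongs to $L^{(d+1)/d}$. We add a constant so that $\mathcal G\ge0$.

We use two standard estimates for strong solutions of $\partial_tf=b\Delta f+g$ on $[t-1,t+1]\times\mathbb T^d$, where $b$ lies between two positive constants. Here $C^\gamma$ denotes a parabolic Hölder space.

- **Krylov–Safonov (1981).** The $C^\gamma$ norm of $f$ on $[t,t+1]$ is at most $C(\|f\|_\infty+\|g\|_\infty)$. Both $\gamma\in(0,1)$ and $C$ depend only on $d$ and the bounds on $b$.
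- **Schauder** (Lieberman, 1996). The $C^\gamma$ norms of $\partial_tf$ and $\nabla^2f$ on $[t,t+1]$ are bounded in terms of $\|f\|_\infty$ and the $C^\gamma$ norms of $b,g$. For $b,g\in C^\gamma$, smooth initial data give a unique classical solution, with such bounds down to the initial time.

### 4.2 The Controller

**Assumption 4.1.** The loss $\ell$ is smooth and positive, and $-K\ell\le\ell'<0$ for some $K$. Moreover $\ell(-\infty)=\infty$ and $\int_0^\infty\ell<\infty$.

Examples are the non-saturating loss $\log(1+e^{-s})$ and the losses $e^{-\beta s}$ with $\beta>0$.

Give each sample its own $d$-dimensional Brownian motion, and replace the generator equation by the Stratonovich equation

$$
dG_t=-\nabla[\ell(D)](t,G_t)\,dt+2\sqrt{\ell(D(t,G_t))}\circ dB_t. \tag{2}
$$

A noise $\sigma\circ dB$ has Itô correction $\frac14\nabla\sigma^2$, which here equals $\nabla\ell(D)$. So (2) is the driftless Itô equation $dG_t=2\sqrt{\ell(D)}\,dB_t$. Mass still flows towards large $D$, because samples slow down there.

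Put $a=2\ell$ and $A(s)=\int_s^\infty a$. Assumption 4.1 gives $a\le KA$. Take the linear objective $h_1(s)=s=-h_2(s)$ of Wasserstein GANs (Arjovsky et al., 2017), with no constraint or penalty. The controlled system is

$$
\partial_t\rho=\Delta\big(a(D)\rho\big),\qquad \partial_tD=\eta(p-\rho). \tag{3}
$$

We write $r=\rho-p$, and $a$ without an argument means $a(D)$. The gain in (2) is chosen to produce the following identity.

**Lemma 4.2.** *Let $F(D)=\int pA(D)$ and $E=\frac\eta2\|r\|_{-1}^2+F(D)$. Smooth solutions of (3) satisfy*

$$
\dot E=-\eta\int a\,r^2. \tag{4}
$$

*Proof.* The first term of $E$ has derivative $-\eta\int r\,a\rho$. The second has derivative $\eta\int r\,ap$. ∎

The framework includes a zero-sum game. For $\ell(s)=e^{-s}$, set $\Phi=e^{-D/2}>0$. Then (1) with the linear objective is gradient descent-ascent on $\mathbb E_\rho\Phi^2-\mathbb E_p\Phi^2$, with discriminator rate $\eta/4$. The controller becomes the linear multiplicative noise $2\Phi(G)\circ dB$.

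## 5 Stability Analysis for the Linear Discriminator

### 5.1 Global Solutions and Exponential Stability

We first show that the controller removes the singularities of Proposition 3.1, and then identify the limit.

**Theorem 5.1.** (Proof in Appendix B) *Under Assumption 4.1, for all $d\ge1$, $\eta>0$ and smooth $p,\rho_0,D_0$, system (3) has a unique smooth solution on $[0,\infty)$. The solution of (2) with $G_0\sim\rho_0$ independent of $B$ has density $\rho(t)$.*

Suppose $p>0$. As $c$ increases through $(0,\infty)$, the integral $\int a^{-1}(c/p)$ decreases continuously from $+\infty$ to $-\infty$, where $a^{-1}$ is the inverse function. Hence exactly one pair $(c,D_*)$ satisfies

$$
p\,a(D_*)=c,\qquad \int D_*=\int D_0.
$$

Let $a_-,a_+$ be the minimum and maximum of $a(D_*)$, and let $b_-,b_+$ be those of $p|a'(D_*)|$.

**Theorem 5.2.** (Proof in Appendix C) *In the setting of Theorem 5.1, let $p>0$. Then $\|\rho(t)-p\|_\infty+\|D(t)-D_*\|_\infty\to0$ exponentially fast. Moreover,*

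$$
\limsup_{t\to\infty}\frac{\log\|\rho(t)-p\|_{-1}}{t}\le-\lambda,\qquad
\lambda=\frac{b_-}{3b_+}\min\Big\{\frac{\eta b_-}{a_+},\ \pi^2a_-\Big\}.
$$

For $\ell(s)=e^{-s}$, the discriminator learns $\log p$ up to a constant. In this case

$$
c=2\exp\int(\log p-D_0),\qquad \lambda=\tfrac13\min\{\eta\min p,\ \pi^2c/\max p\}.
$$

### 5.2 Data with Arbitrary Support

The rate $\lambda$ degenerates as $\min p\to0$. If $p$ has a zero, (3) has no smooth equilibrium at all. Nevertheless, the generated density converges.

**Theorem 5.3.** (Proof in Appendix D) *In the setting of Theorem 5.1, let $\ell(s)=e^{-s}$. There is a constant $C$, depending only on $d$, $\eta$ and upper bounds for $\|p\|_\infty,\|\rho_0\|_\infty,\|D_0\|_\infty$, such that for all $T\ge3$:*

$$
\text{(i)}\quad \Big\|\frac1T\int_0^T\rho\,dt-p\Big\|_1\le C\,\frac{\log T}{T},
$$

$$
\text{(ii)}\quad \frac1T\int_0^T\|\rho-p\|_{-1}^2\,dt\le C\,T^{-1/13},
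$$

$$
\text{(iii)}\quad \|\rho(T)-p\|_{-1}^2\le C\min\Big\{\frac{\log\log T}{\log T},\ T^{-\min\{\omega,\,1/13\}}\Big\},
$$

*where $\omega$ is the Lebesgue measure of $\{p=0\}$.*

Thus the last iterate converges in Wasserstein distance for every smooth data density. The rate is polynomial when the data avoid a set of positive volume.

The difficulty is that (4) gives almost no dissipation where $D$ is large. Such regions trap samples, and they can deepen during training. The proof bounds their volume and depth using the total noise spent so far as a clock.

## 6 Stabilizing GANs with the Logistic Discriminator

Consider the more general system

$$
\partial_t\rho=\Delta\big(a(D)\rho\big),\qquad \partial_tD=\eta\big(p\,k(D)-\rho\big). \tag{5}
$$

**Theorem 6.1.** (Proof in Appendix E) *Let Assumption 4.1 hold and let $p>0$. Let $k$ be smooth, positive and Lipschitz, with $k'<0$ and $k(0)=1$. Then (5) has exactly one equilibrium $(\rho_*,D_*)$ with $\int\rho_*=1$. It is determined by $\rho_*=pk(D_*)$ and the constancy of $a(D_*)\rho_*$. For every $\eta>0$ and every smooth initialization, there is a unique global smooth solution, and it converges to $(\rho_*,D_*)$ exponentially in the supremum norm.*

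The original GAN has $h_1(s)=h_2(-s)=-\log(1+e^{-s})$. In the variable $\tilde D=D+1-e^{-D}$, its discriminator equation reads $\partial_t\tilde D=\eta(pe^{-D}-\rho)$. Since $d\tilde D/dD=1+e^{-D}$, both $k=e^{-D}$ and $\ell$ satisfy the hypotheses as functions of $\tilde D$. The theorem therefore covers the standard non-saturating GAN under the controller (2).

The limit is biased unless $p$ is uniform. For $\ell(s)=e^{-\beta s}$ it is $\rho_*\propto p^{\beta/(1+\beta)}$, which tends to $p$ as $\beta\to\infty$. The linear discriminator has no bias because it integrates the error $p-\rho$.

## 7 Conclusion and Discussion

A single noise controller makes simultaneous function-space training globally convergent on the torus, for the losses above and at any ratio of learning rates. It uses only the generator's loss. Unlike the BMC, its noise persists at equilibrium, so it stabilizes the generated distribution and does not fix a generator map.

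**Possible Future Directions.** Identity (4) relies on the exact gain in (2) and on a pointwise discriminator update. Other gains, kernel or neural discriminators, finite samples and discrete time remain open. Our constants may depend badly on the dimension, and we do not expect the exponent $1/13$ to be sharp.

## References

- Arjovsky, M., Chintala, S., Bottou, L. Wasserstein generative adversarial networks. ICML, 2017.
- Desvillettes, L., Laurençot, Ph., Trescases, A., Winkler, M. Weak solutions to triangular cross diffusion systems modeling chemotaxis with local sensing. arXiv:2202.10246, 2022.
- Engquist, B., Ren, K., Yang, Y. Sampling with adaptive variance for multimodal distributions. arXiv:2411.15220, 2024.
- Fujie, K., Jiang, J. Global existence for a kinetic model of pattern formation with density-suppressed motilities. J. Differential Equations, 2020.
- Goodfellow, I., et al. Generative adversarial nets. NeurIPS, 2014.
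- Huang, Y.-J., Zhang, Y. GANs as gradient flows that converge. JMLR, 2023.
- Krylov, N. V., Safonov, M. V. A certain property of solutions of parabolic equations with measurable coefficients. Math. USSR Izvestiya, 1981.
- Laurençot, Ph. Long term spatial homogeneity for a chemotaxis model with local sensing and consumption. arXiv:2303.15044, 2023a.
- Laurençot, Ph. Large time convergence for a chemotaxis model with degenerate local sensing and consumption. arXiv:2304.00807, 2023b.
- Lieberman, G. M. *Second Order Parabolic Differential Equations*. World Scientific, 1996.
- Lu, Y. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. ICML, 2023.
- Luo, T., Zhu, Z., Chen, J., Zhu, J. Stabilizing GANs' training with Brownian motion controller. ICML, 2023.
- Luo, T., Chen, J., Zhu, J. Controlled-Minimax: stabilizing adversarial optimization via control theory. arXiv:2610.12915, 2026.
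- Mao, X. Stochastic stabilization and destabilization. Systems & Control Letters, 1994.
- Mescheder, L., Geiger, A., Nowozin, S. Which training methods for GANs do actually converge? ICML, 2018.
- Mourrat, J.-C., Pillaud-Vivien, L. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- Seo, G., Shin, M., Monmarché, P., Choi, B. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
- Villani, C. *Hypocoercivity*. Memoirs of the AMS, 2009.
- Wang, G., Chizat, L. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.
- Wojtowytsch, S. Stochastic gradient descent with noise of machine learning type. Part II: continuous time analysis. J. Nonlinear Science, 2024.
- Xu, K., Li, C., Zhu, J., Zhang, B. Understanding and stabilizing GANs' training dynamics using control theory. ICML, 2020.

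## Appendix A: Proof of Proposition 3.1

Let $x_0$ maximize $p$. Choose $\rho_0$ equal to $\frac N2|x-x_0|^2$ near $x_0$, and suppose a smooth solution exists on $[0,T]$.

Since $\nabla p(x_0)=0$, the triple $(\rho,\nabla\rho,\nabla D)$ at $x_0$ solves a homogeneous linear ODE with continuous coefficients. It starts at zero and so stays there. Hence $\theta(t)=D(t,x_0)$ solves $\dot\theta=\eta p(x_0)h_1'(\theta)-\mu\theta$ and does not depend on $N$.

Put $Q=\nabla^2\rho(t,x_0)$ and $H=-\nabla^2D(t,x_0)$. Differentiating the equations twice gives

$$
\dot Q=-\ell'(\theta)\big[(\operatorname{tr}H)Q+HQ+QH\big],
$$

$$
\dot H=-\eta h_1'(\theta)\nabla^2p(x_0)+\big(\eta p(x_0)h_1''(\theta)-\mu\big)H-\eta h_2'(\theta)Q,
$$

with $Q(0)=NI$ and $H(0)=0$. In an eigenbasis of $\nabla^2p(x_0)\preceq0$, both matrices stay diagonal by ODE uniqueness. The diagonal entries $Q_i$ stay positive.

Choose $t_0\in(0,T]$, independent of $N$, such that $h_1'(\theta)$, $h_2'(\theta)$ and $\ell'(\theta)$ keep their strict signs on $[0,t_0]$. On this interval, variation of constants gives $H_i(t)\ge c'\int_0^tQ_i$. Thus $Y=\int_0^tQ_1$ satisfies $\ddot Y\ge2cY\dot Y$, with $c,c'>0$ independent of $N$.

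It follows that $\dot Y\ge N+cY^2$. So $Y$ blows up by time $\pi/(2\sqrt{cN})$, which is less than $t_0$ for large $N$. ∎

## Appendix B: Proof of Theorem 5.1

Write $P=\max p$. In Step 1, constants depend only on $d,\eta,\ell$ and bounds for $\|p\|_\infty,\|\rho_0\|_\infty,\|D_0\|_\infty$.

**Step 1: a priori estimates.** Consider a smooth solution. The maximum principle gives $\rho\ge0$, and (3) gives

$$
\int\rho=1,\qquad \int D=\int D_0,\qquad \partial_tD\le\eta P. \tag{6}
$$

Let $w_0$ be the mean-zero solution of $\Delta w_0=\rho_0-p$, and let $C_0=P\|\mathcal G\|_1$. Define

$$
w(t)=w_0+\int_0^ta\rho\,ds,\qquad \tau(t)=\int w(t),\qquad v=\tau+C_0-w.
$$

Then $\Delta w=r$ and $\dot\tau\ge0$. The function $\tau$ is the total noise spent, and $v$ measures how far a point lags behind it.

We have $w-\tau=\mathcal G*(p-\rho)\le C_0$. Together with (4) and Poincaré's inequality, this yields

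$$
v\ge0,\qquad \|v\|_2\le C,\qquad \partial_tv=\dot\tau-a\rho. \tag{7}
$$

Since $\partial_tA(D)=\eta(a\rho-ap)$, at every point and for $s\le t$,

$$
\tau(t)-\tau(s)-v(t)+v(s)=\frac{A(D(t))-A(D(s))}{\eta}+\int_s^tpa. \tag{8}
$$

Multiply by $p$ and integrate. Using (7), $0\le F\le E(0)$ and $\int p^2a\le PKF$, we get

$$
\Big|\tau(t)-\tau(s)-\int_s^t\!\!\int p^2a\Big|\le C,\qquad \tau(t)-\tau(s)\le C_1(1+t-s). \tag{9}
$$

Take $s=0$ in (8) and use $\|v(0)\|_\infty\le C$. With (6), this gives

$$
A(D(t))\le C(1+t),\qquad D(t)\le C(1+t). \tag{10}
$$

We record one more identity for later use. Let $D^\circ$ be bounded and independent of time, with $\int D^\circ=\int D_0$. Put $\delta=D-D^\circ$ and $J=\int w\delta$. Since $\int\delta=0$ and $\int wr=-\|r\|_{-1}^2$,

$$
\dot J=\int ar\delta+\int pa\delta+\eta\|r\|_{-1}^2,\qquad |J|\le\frac1{2\pi}\|r\|_{-1}\|\delta\|_2. \tag{11}
$$

**Step 2: reformulation.** The map $A:\mathbb R\to(0,\infty)$ is a decreasing diffeomorphism. Set $\Gamma=a\circ A^{-1}$, which has positive derivative, and $y=\eta w-A(D)$. Then

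$$
\partial_tw=\Gamma(\eta w-y)\,(\Delta w+p),\qquad \partial_ty=\eta p\,\Gamma(\eta w-y). \tag{12}
$$

Conversely, a smooth solution of (12) gives a solution of (3) through $\rho=p+\Delta w$ and $D=A^{-1}(\eta w-y)$.

**Step 3: existence.** Fix $T$. By (10), $A(D)$ lies a priori in a compact interval $I\subset(0,\infty)$ up to time $T$. Replace $\Gamma$ by a smooth Lipschitz function $\tilde\Gamma$ on $\mathbb R$ that agrees with $\Gamma$ near $I$ and lies between two positive constants.

Given $\phi\in C^\gamma([0,T]\times\mathbb T^d)$, solve successively

$$
\partial_ty=\eta p\,\tilde\Gamma(\eta\phi-y),\qquad \partial_tw=\tilde\Gamma(\eta\phi-y)(\Delta w+p),
$$

with the prescribed initial values. Gronwall's inequality gives $y\in C^\gamma$, so $w$ exists by Schauder theory.

The maximum principle bounds $w$ independently of $\phi$. Apply the Krylov–Safonov estimate to $w-w_0$, extended by zero to negative times. It gives $\|w\|_{C^\gamma}\le R$, with $\gamma$ and $R$ independent of $\phi$. We fix this $\gamma$.

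The ball of radius $R$ in $C^\gamma$ is convex and compact in the uniform norm. The map $\phi\mapsto w$ preserves it. The map is continuous, by the Schauder bound and uniqueness for the linear problem. Schauder's fixed point theorem therefore gives a solution of the modified system.

If the spatial derivatives of $w$ up to order $j$ are in $C^\gamma$, so are those of $y$ and of the coefficient. Schauder estimates then give two more derivatives of $w$. Hence the solution is smooth.

As long as $\eta w-y$ stays near $I$, the pair solves (12), and (10) places $\eta w-y$ in $I$. By continuity this holds on all of $[0,T]$.

**Step 4: uniqueness and the law.** The difference $(\hat w,\hat y)$ of two solutions of (12) satisfies

$$
|\partial_t\hat w-b\Delta\hat w|+|\partial_t\hat y|\le C_T(|\hat w|+|\hat y|)
$$

with $b>0$. It vanishes by the maximum principle and Gronwall's inequality.

Finally, let $\psi$ solve $\partial_s\psi+a\Delta\psi=0$ with arbitrary smooth terminal data at time $t$. Both $\mathbb E\psi(s,G_s)$ and $\int\psi\rho$ are constant in $s$, and they agree at $s=0$. So $G_t$ has density $\rho(t)$. ∎

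## Appendix C: Proof of Theorem 5.2

Constants may now depend on all the data, but not on time. Let $p_0=\min p>0$.

**Step 1: the clock runs at a positive speed.** We have $A(s)\ge a(0)\max\{-s,0\}$ and $p_0\int A(D)\le E(0)$. With (6), this gives $\|D\|_1\le C$. Thus $D\le2C$ on at least half of the torus, and (9) yields

$$
\tau(t)-\tau(s)\ge c_1(t-s)-C,\qquad c_1>0. \tag{13}
$$

**Step 2: the lag bounds the discriminator.** Let $M$ and $V$ be the maxima of $|D|$ and $v$ on $[0,T]\times\mathbb T^d$. Fix $L>\|D_0\|_\infty$ with $Pa(L)\le c_1/2$ and $p_0a(-L)\ge C_1$.

Suppose $D(t,x)>L$, and let $s<t$ be the last time with $D(s,x)=L$. The right side of (8) is at most $c_1(t-s)/2$. So (13) gives $t-s\le C(1+V)$. By (6), $D(t,x)\le C(1+V)$.

Suppose $D(t,x)<-L$, and let $s<t$ be the last time with $D(s,x)=-L$. Then $\int_s^tpa\ge C_1(t-s)$. So (8) and (9) give $A(D(t,x))\le A(-L)+\eta(C_1+V)$.

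The two cases show that $M\le C(1+V)$.

**Step 3: the discriminator bounds the lag sublinearly.** By (7) and (9), $v(t)\le v(s)+2C_1$ whenever $0\le t-s\le1$. This bounds $v(t)$ for $t\le1$. For $t\ge1$, averaging over $s$ gives

$$
v(t)\le2C_1+C_0-\eta^{-1}\mathcal G*\big(D(t)-D(t-1)\big).
$$

Since $\|D\|_1\le C$, we have $\|D\|_{d+1}\le CM^{d/(d+1)}$. Hölder's inequality gives $V\le C+CM^{d/(d+1)}$. Combined with Step 2, this bounds $M$ and $V$ independently of $T$.

**Step 4: exponential decay.** Let $\delta=D-D_*$. By Step 3 there are positive constants with

$$
\alpha_-\le a(s)\le\alpha_+,\qquad \beta_-\le p(x)|a'(s)|\le\beta_+
$$

for all $s$ between $D(t,x)$ and $D_*(x)$. Put $U=E-F(D_*)$. Since $pA'(D_*)=-c$ and $\int\delta=0$, Taylor's formula gives

$$
\tfrac\eta2\|r\|_{-1}^2+\tfrac{\beta_-}2\|\delta\|_2^2\le U\le\tfrac\eta2\|r\|_{-1}^2+\tfrac{\beta_+}2\|\delta\|_2^2.
$$

Use (11) with $D^\circ=D_*$, and set $\varepsilon=\min\{\eta\beta_-/\alpha_+,\ \pi^2\alpha_-\}$. Then $\varepsilon\le\pi\sqrt{\eta\beta_-}$, so $|\varepsilon J|\le U/2$. Also,

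$$
\int pa\delta=\int(pa-c)\delta\le-\beta_-\|\delta\|_2^2,\qquad
\int ar\delta\le\frac{\alpha_+}{2\beta_-}\int ar^2+\frac{\beta_-}2\|\delta\|_2^2.
$$

Finally $\int ar^2\ge4\pi^2\alpha_-\|r\|_{-1}^2\ge4\varepsilon\|r\|_{-1}^2$. Hence

$$
\frac d{dt}(U+\varepsilon J)\le-\frac\eta2\int ar^2+\varepsilon\eta\|r\|_{-1}^2-\frac{\varepsilon\beta_-}2\|\delta\|_2^2
\le-\frac{\varepsilon\beta_-}{\beta_+}U\le-\frac{2\varepsilon\beta_-}{3\beta_+}(U+\varepsilon J).
$$

So $\|r\|_{-1}$ and $\|\delta\|_2$ decay at rate $\varepsilon\beta_-/(3\beta_+)$.

**Step 5: uniform convergence and the rate.** The first equation of (12) is now uniformly parabolic, and $w-\tau(n)$ is bounded on $[n-1,n+1]$ uniformly in $n\ge1$. By Krylov–Safonov, $w$ is Hölder continuous on unit time intervals, uniformly in time.

For two points $x,x'$, the difference $e=y(t,x)-y(t,x')$ therefore satisfies $\dot e=-q(t)e+O(|x-x'|^\gamma)$. Here $q=\eta p(x)\Gamma'(\xi)$ for an intermediate value $\xi$, so $q$ is bounded below by a positive constant. Hence $|e|\le C|x-x'|^\gamma$ for all time.

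Since $\partial_ty$ is bounded, $D$ is uniformly Hölder. By the Schauder estimate, so is $r=\Delta w$. Mollification at scale $h\le1$ gives

$$
\|r\|_\infty+\|\delta\|_\infty\le Ch^\gamma+Ch^{-1-d/2}\big(\|r\|_{-1}+\|\delta\|_2\big).
$$

Optimizing $h$ proves exponential convergence in the supremum norm.

Now restart Step 4 at a late time. The constants $\alpha_\pm,\beta_\pm$ can then be taken arbitrarily close to $a_\pm,b_\pm$, which gives $\lambda$. ∎

## Appendix D: Proof of Theorem 5.3

Here $a(s)=A(s)=2e^{-s}$, and constants depend only on the quantities in the theorem. All left sides are bounded, so we may assume $T$ is large. Write $\iint$ for the integral over $[0,T]\times\mathbb T^d$.

**Step 1: proof of (i).** By (10), $-C\log T\le D\le CT$ on $[0,T]$. Since $\int D$ is conserved,

$$
\|D(t)\|_1\le C\log T,\qquad \|D(t)\|_2\le C\sqrt{T\log T}. \tag{14}
$$

Claim (i) follows from $\eta\int_0^Tr\,dt=D_0-D(T)$.

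**Step 2: reduction to the traps.** Set $L=\|D_0\|_\infty+1+\frac13\log T$, so that $a(L)$ is comparable to $T^{-1/3}$. Define

$$
m(t)=|\{D(t)>L\}|,\qquad \kappa(t)=\int(D(t)-L)_+.
$$

By Cauchy–Schwarz, (4) and (7),

$$
\iint_{\{D\le L\}}v|r|\le\Big(\iint v^2\Big)^{1/2}\Big(\frac1{a(L)}\iint ar^2\Big)^{1/2}\le CT^{2/3}. \tag{15}
$$

On $\{D>L\}$, use $\eta r=-\partial_tD$ and integrate by parts in time. As $v\ge0$, $\partial_tv\le\dot\tau$ and $D_0<L$,

$$
\eta\iint_{\{D>L\}}vr=-\iint v\,\partial_t(D-L)_+\le\int_0^T\kappa\dot\tau\,dt.
$$

Because $\|r\|_{-1}^2=\int vr$, we obtain

$$
\int_0^T\|r\|_{-1}^2\,dt\le CT^{2/3}+\frac1\eta\int_0^T\kappa\dot\tau\,dt. \tag{16}
$$

**Step 3: the traps have small volume.** Let $\chi=\min\{1,(D-L+1)_+\}$, which vanishes at time $0$. By (7),

$$
\int_0^Tm\dot\tau\,dt\le\iint\chi\,a\rho+\iint\chi\,\partial_tv.
$$

The first term is at most $a(L-1)T\le CT^{2/3}$. The second equals

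$$
\int\chi(T)v(T)+\eta\iint_{\{L-1<D<L\}}vr.
$$

Using (7) and (15), we conclude that

$$
\int_0^Tm\dot\tau\,dt\le CT^{2/3}. \tag{17}
$$

**Step 4: the traps are usually shallow.** Put $\nu=T^{-1/12}$ and $f(t)=\nu t-\tau(t)$. Let $\mathcal B$ be the set of $t\in[0,T]$ with $f(t)>\min_{[0,t]}f$.

The running minimum of $f$ is constant on each component of $\mathcal B$. So $f$ is at least as large at the right endpoint of a component as at the left. Summing over components gives $\int_{\mathcal B}\dot\tau\le\nu T$.

Let $t\notin\mathcal B$. Then $\tau(t)-\tau(s)\ge\nu(t-s)$ for all $s\le t$. Suppose $D(t,x)>L$, and let $s<t$ be the last time with $D(s,x)=L$. By (8),

$$
\nu(t-s)-v(t,x)\le Pa(L)(t-s)\le\tfrac\nu2(t-s)
$$

for large $T$. Thus (6) gives $(D(t)-L)_+\le2\eta Pv(t)/\nu$, and so $\kappa(t)\le C\nu^{-1}m(t)^{1/2}$.

On $\mathcal B$ we use $\kappa\le C\log T$, from (14). With (17) and $\tau(T)\le CT$,

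$$
\int_0^T\kappa\dot\tau\,dt\le C\nu T\log T+\frac C\nu\Big(\int_0^Tm\dot\tau\,dt\Big)^{1/2}\tau(T)^{1/2}\le CT^{11/12}\log T.
$$

Together with (16), this proves (ii).

**Step 5: the last iterate.** Take $D^\circ,\delta,J$ as in (11), and define

$$
S(t)=\int a(D^\circ)\big(1-(1+\delta)e^{-\delta}\big)\ge0.
$$

Then $\dot S=-\eta\int ar\delta$ and $S(0)\le\int a(D^\circ)+C(1+\|D^\circ\|_2)$. Convexity of $F$ and (11) give

$$
F(D)-F(D^\circ)\le-\int pa\delta=-\dot J-\dot S/\eta+\eta\|r\|_{-1}^2.
$$

Add $\frac\eta2\|r\|_{-1}^2$ and average over $[0,T]$. Since $E$ is nonincreasing, (ii), (11) and (14) yield

$$
E(T)\le F(D^\circ)+\frac CT\Big(\int a(D^\circ)+\|D^\circ\|_2\Big)+CT^{-1/13}. \tag{18}
$$

First choose $D^\circ=(1-\vartheta)D(T)+\vartheta D_0$, with $\vartheta=\log\log T/\log T$. Convexity gives $F(D^\circ)\le F(D(T))+C\vartheta$, and (10) gives $a(D^\circ)\le CT^{1-\vartheta}=CT/\log T$. Subtracting $F(D(T))$ from (18) and using (14) leaves $\|r(T)\|_{-1}^2\le C\vartheta$.

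Next choose $D^\circ=D_0+(\omega-\mathbf 1_{\{p=0\}})\log T$. Then $F(D^\circ)=T^{-\omega}F(D_0)$ and $a(D^\circ)\le CT^{1-\omega}$. So (18) gives $E(T)\le CT^{-\omega}+CT^{-1/13}$. This proves (iii). ∎

## Appendix E: Proof of Theorem 6.1

**The equilibrium.** The function $g=ak$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. An equilibrium has $\rho_*=pk(D_*)$ and $a(D_*)\rho_*=c$, that is, $D_*=g^{-1}(c/p)$. Its mass increases strictly and continuously with $c$, from $k(+\infty)<1$ to $k(-\infty)>1$. So exactly one $c$ gives mass one.

**The energy.** Now put $r=\rho-\rho_*$, $\delta=D-D_*$, $a_*=a(D_*)$ and $k_*=k(D_*)$. Define

$$
U=\frac\eta2\|r\|_{-1}^2+\int\rho_*\big[A(D)-A(D_*)+a_*\delta\big].
$$

Since $a_*\rho_*$ is constant, the first term has derivative $-\eta\int ar^2-\eta\int\rho_*(a-a_*)r$. Also $\partial_tD=\eta[p(k-k_*)-r]$. Therefore

$$
\dot U=-\eta\int ar^2-\eta\int p\rho_*(a-a_*)(k-k_*)\le0. \tag{19}
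$$

The bracket in $U$ is at least $c'(A(D)+|D|)-C$ for some $c'>0$, because $A(s)/|s|\to\infty$ as $s\to-\infty$. Hence $\|r\|_{-1}$, $\int A(D)$ and $\|D\|_1$ are bounded.

**The a priori estimates.** Define $w,\tau,v$ as in Appendix B, with $\rho_*$ in place of $p$. Then (7) holds, and (8) holds with $pg(D)$ in place of $pa$. Integrating (8) gives

$$
\tau(t)-\tau(s)=\int_s^t\!\!\int pg(D)+O(1).
$$

The bound on $\|D\|_1$ yields (13).

Where $D\le\min D_*-1$, the ratios $a_*/a$ and $k_*/k$ are at most a constant less than one. Elsewhere $g(D)$ is bounded. So $g(D)\le C+C(a-a_*)(k-k_*)$, and (19) yields the second bound in (9).

Finally, $\partial_tD\le\eta P$ wherever $D\ge0$. Thus (10) holds.

**Existence and uniqueness.** System (12) becomes

$$
\partial_tw=\Gamma(\eta w-y)(\Delta w+\rho_*),\qquad \partial_ty=\eta p\,\Gamma_1(\eta w-y),
$$

where $\Gamma_1=g\circ A^{-1}$ has positive derivative. Steps 3 and 4 of Appendix B apply after truncating both $\Gamma$ and $\Gamma_1$.

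**Convergence.** Step 2 of Appendix C applies with $L$ chosen so that $Pg(L)\le c_1/2$ and $p_0g(-L)\ge C_1$. In Step 3 of that appendix, the Green function now acts on

$$
\int_{t-1}^t(\rho_*-\rho)\,ds=\frac{D(t)-D(t-1)}\eta-\int_{t-1}^tp(k-k_*)\,ds.
$$

Since $k$ is Lipschitz, this has $L^{d+1}$ norm at most $C+CM^{d/(d+1)}$. So $D$ and $v$ are bounded uniformly in time.

On this bounded range, $a$ is bounded below and $(a-a_*)(k-k_*)$ is at least a positive multiple of $\delta^2$. Hence (19) gives $\dot U\le-c''U$ for some $c''>0$. Step 5 of Appendix C, with $\Gamma_1'$ in place of $\Gamma'$, turns this into exponential convergence in the supremum norm. ∎
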